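# OPTIMAL BAYESIAN OPTIMIZATION WITH STEREOGRAPHIC FUNCTIONS BY COMPLETING A SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization rarely has an optimal policy that can be written down. A recent paper exhibits one for functions that are linear on a sphere, with priced queries and one expensive direction: the policy is a fixed schedule, obtained by water-filling, that avoids that direction. We give a short, self-contained proof of this result under the same hypotheses. Completing one matrix square bounds the covariance that any sequence of queries can remove. Taking the trace over the range of the removed covariance makes the bound exact. This one inequality replaces the separate arguments that eliminate the expensive direction, align the design with the prior, and solve the resulting scalar problem. It also avoids the Weyl inequalities and majorization used in the simplest earlier treatment we know of the underlying design problem. Its slack term shows that every optimal policy avoids the expensive direction.

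## 1 INTRODUCTION

In Bayesian optimization a learner spends a budget on noisy evaluations of an unknown function and is then rewarded for a final decision. The best policy solves a dynamic program over posterior distributions, which is usually out of reach. Anonymous (2026) solves it for *stereographic functions*, which are linear in the projection of the input onto a sphere. The main theorem of that paper, distributed over its Propositions 2, 4 and 5 and its Algorithm 1, says that an explicit non-adaptive water-filling schedule is optimal.

The difficulty is a rank constraint. With $T$ queries the learner gathers information in at most $T$ directions, so the design problem is nonconvex when $T$ is small. The original proof takes an unknown minimizer and works out its structure in stages. We instead bound every design directly. The rank constraint then helps: the covariance removed by $T$ queries has rank at most $T$, so only $T$ directions contribute to its trace.

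The proof has three steps:

- **Expected gain equals variance removed** (Section 4.1). This is the tower property, and it applies to adaptive policies.
- **No design removes more variance than water-filling** (Section 4.2). We complete a square and take a trace. This step is our contribution.
- **Unit queries attain the bound** (Section 4.3). A classical plane rotation produces them one at a time.

Theorem 5 assembles these steps, and Corollary 6 recovers the original formulas. Appendix A contains all proofs. They use only Bayes' rule and elementary linear algebra.

## 2 RELATED WORK

**The stereographic problem.** The model, the terminal reward, the value function and the optimal design are due to Anonymous (2026). We use none of that paper's results as inputs.

**Spectral design and frame completion.** Without the expensive direction, the static problem is to add $T$ unit outer products to a given matrix so as to minimize the trace of the inverse. Massey et al. (2011) solved this through majorization, and Fickus et al. (2014) treat arbitrary prescribed norms. Related water-filling solutions occur in linear precoding (Scaglione et al., 2002; Palomar et al., 2003).

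The simplest earlier argument we know is that of Kleywegt et al. (2026). They relax the problem using Weyl's inequalities, show by repeated transfers that a capped water-filling vector is minimal for majorization, and conclude by Schur-convexity. Their theorem covers many criteria besides ours. Applying it here would still require arguments for adaptivity and for the expensive direction. Table 1 compares the routes.

| Task | Anonymous (2026) | Kleywegt et al. (2026) | This paper |
|---|---|---|---|
| Adaptive policies | Bellman induction, Sherman–Morrison | not treated | tower property |
| Expensive direction | Schur complement, rank-preserving transfer of mass | not treated | Proposition 3 |
| From matrices to scalars | compactness, differentiation along orbits, commutators | Weyl's inequalities | no separate step |
| Scalar optimum | swaps, Lagrange multipliers | transfers, majorization, Schur-convexity | no separate step |
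| Unit queries | Schur–Horn, rotation sweep | algorithmic Schur–Horn | one rotation, repeated |

*Table 1: The tools used for each part of the theorem.*

**Borrowed ingredients.** The weighted posterior trace is the standard Bayes risk in linear design (Chaloner, 1984), and the tower-property argument is folklore. The square we complete is the usual variational bound for a matrix inverse, familiar from parallel sums (Anderson & Duffin, 1969) and from duality in experimental design (Pukelsheim, 2006). The low rank of a Gaussian covariance update is well known; see Spantini et al. (2015). Our estimate for a projector is the diagonal case of the maximum principle of Fan (1949), which we prove in one line. The rotation is that of Chan & Li (1983), a relative of the Bendel–Mickey sweep used by Anonymous (2026). To our knowledge, what is new is the combination in Proposition 3 that turns the variational bound into an exact certificate under the rank constraint.

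## 3 PROBLEM SETUP

**Notation.** We write $\mathbb S^{n-1}$ for the unit sphere in $\mathbb R^n$ and $x_+=\max(x,0)$. For symmetric matrices, $X\preceq X'$ means that $X'-X$ is positive semi-definite.

### 3.1 Functions, costs, and the terminal reward

The unknown function is $f(\theta)=\phi(\theta)^\top z$, where $z\in\mathbb R^n$ and

$$\phi(\theta)=\frac{(\|\theta\|^2-1,\;2\theta)}{\|\theta\|^2+1},\qquad \phi^{-1}(m)=\frac{(m_2,\dots,m_n)}{1-m_1}.$$

The map $\phi$ is a bijection from $\mathbb R^{n-1}$ to $\mathbb S^{n-1}\setminus\{e_1\}$. A query $m=\phi(\theta)$ costs $k(m)=\kappa+(c^\top m)^2$ for a known vector $c$. We allow all unit vectors as queries, because $-e_1$ has the same cost and gives the same information as $e_1$. Exploration has budget $B$, and one final query has budget $\hat B=\kappa+\beta^2$.

**Assumption 1.** We have $n\ge3$, $B\ge\kappa>0$ and $0\le\beta<\|c\|$. The prior on $z$ is Gaussian with mean $\mu$ and precision $\Lambda\succ0$.

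Put

$$\hat c=c/\|c\|,\qquad \Pi=I-\hat c\hat c^\top,\qquad p=1-\beta^2/\|c\|^2>0,\qquad P=p\,\Pi .$$

The final query is compared with a uniform point of the slice $\{m\in\mathbb S^{n-1}:c^\top m=\beta\}$, whose mean is $\beta c/\|c\|^2$. At posterior mean $\nu$ the score is

$$S(\nu)=\max_{\|m\|=1,\ |c^\top m|\le\beta}\ \min_{s=\pm1}\Big(m^\top\nu-s\,\frac{\beta\,c^\top\nu}{\|c\|^2}\Big)^2 .$$

**Proposition 1 (Terminal reward).** *Suppose that $\nu\neq0$ satisfies*

$$\beta^2\le (c^\top\nu)^2/\|\nu\|^2\le\|c\|^2-\beta^2. \tag{1}$$

*Then $S(\nu)=\nu^\top P\nu$. The maximum is attained at $m^\star=\operatorname{sign}(c^\top\nu)\frac{\beta}{\|c\|}\hat c+\sqrt p\,u$, where $u\perp c$ is a unit vector with $\Pi\nu=\|\Pi\nu\|u$.*

Condition (1) is assumption (A3) of Anonymous (2026). On that basis, the dynamic program of that paper uses the terminal reward $\nu^\top P\nu$ at every state. We solve the same program.

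### 3.2 Policies and Bayesian updates

A query $m$ returns $m^\top z$ plus independent Gaussian noise of mean zero and variance $\sigma^2>0$. A *policy* chooses queries $m^{(1)},\dots,m^{(\tau)}$ of total cost at most $B$. Its queries and its decision to stop may depend on earlier responses and on an independent random seed. Since each query costs at least $\kappa$,

$$\tau\le T:=\lfloor B/\kappa\rfloor .$$

We write $\nu$ for the final posterior mean. The *information matrix* and the final posterior precision are

$$M=\sum_{t=1}^{\tau}m^{(t)}m^{(t)\top},\qquad H=\Lambda+M/\sigma^2 . \tag{2}$$

The value $V(\mu,\Lambda,B)$ is the supremum of $\mathbb E[\nu^\top P\nu]$ over all policies.

## 4 THE OPTIMAL DESIGN

### 4.1 From reward to variance

The first step does not use the special form of $P$.

**Proposition 2 (Value).** *For any $P\succeq0$, $\Lambda\succ0$ and $B\ge0$, every policy satisfies*

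$$\mathbb E[\nu^\top P\nu]=\mu^\top P\mu+\mathbb E\operatorname{tr}\big(P(\Lambda^{-1}-H^{-1})\big). \tag{3}$$

*Let $J(\Lambda,B)$ be the minimum of $\operatorname{tr}(PH^{-1})$ over fixed query sequences of cost at most $B$. Any minimizing sequence is an optimal policy, and*

$$V(\mu,\Lambda,B)=\mu^\top P\mu+\operatorname{tr}(P\Lambda^{-1})-J(\Lambda,B).$$

*This function is the unique solution of the Bellman equation.*

By (3), an adaptive policy earns an average of the values of fixed sequences. It therefore suffices to bound each sequence.

### 4.2 The water-filling bound

From here on we assume, as the original theorem does, that $\Lambda$ commutes with $P$. Equivalently, $c$ is an eigenvector of $\Lambda$. Choose an orthonormal eigenbasis $q_1,\dots,q_n$ of $\Lambda$ with $q_n=\hat c$ and with eigenvalues ordered so that $\lambda_1\le\dots\le\lambda_{n-1}$.

Let $r=\min(n-1,T)$. The *water level* $w$ is the unique solution of

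$$\sum_{i=1}^{r}(w-\lambda_i)_+=T/\sigma^2 . \tag{4}$$

Let $N\ge1$ be the number of positive terms in this sum, and define

$$d_i=\sigma^2(w-\lambda_i)\quad(i\le N),\qquad M^\star=\sum_{i=1}^N d_i\,q_iq_i^\top,\qquad \Gamma=\sum_{i=1}^N\Big(\frac1{\lambda_i}-\frac1w\Big). \tag{5}$$

The matrix $M^\star$ raises $\lambda_1,\dots,\lambda_N$ to $w$, and $\Gamma$ is the variance this removes.

**Proposition 3 (Water-filling bound).** *For any $\tau\le T$ unit vectors $m^{(1)},\dots,m^{(\tau)}$, with $H$ as in (2),*

$$\operatorname{tr}\big(\Pi(\Lambda^{-1}-H^{-1})\big)\ \le\ \Gamma-\frac{1}{\sigma^2w^2}\Big(T-\sum_{t=1}^\tau\|\Pi m^{(t)}\|^2\Big)\ \le\ \Gamma .$$

The proof, in Appendix A.3, bounds the removed covariance by a fixed diagonal matrix plus a term linear in $M$. The linear term contributes at most $1/(\sigma^2w^2)$ per query. Because the removed covariance has rank at most $r$, the diagonal matrix contributes at most its $r$ largest entries. These two allowances sum to exactly $\Gamma$.

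### 4.3 Constructing the queries

**Lemma 4 (Unit decomposition).** *Let $L\ge0$ be an integer. A symmetric matrix $M$ is a sum of $L$ outer products $mm^\top$ of unit vectors if and only if $M\succeq0$, $\operatorname{tr}M=L$ and $\operatorname{rank}M\le L$. Given an eigendecomposition of $M$, the vectors can be found in $O(nL)$ operations.*

By (4), the matrix $M^\star$ meets these conditions with $L=T$. The bound is therefore attained.

**Theorem 5 (Optimal policy).** *Under Assumption 1, suppose that $\Lambda$ commutes with $P$.*

*(a) The optimal value over all policies is $V=\mu^\top P\mu+p\Gamma$. It is attained by a fixed schedule of $T$ queries with information matrix $M^\star$. Each query has the form $\phi(\theta)$, is orthogonal to $c$, and costs $\kappa$.*

*(b) Such a schedule exists with at most $2N$ distinct queries. These queries and their multiplicities can be computed in $O(n^3)$ operations, without using $\mu$ or any response.*

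*(c) The expected reward of any policy falls short of $V$ by at least*

$$\frac{p}{\sigma^2w^2}\ \mathbb E\Big[T-\tau+\sum_{t=1}^\tau(\hat c^\top m^{(t)})^2\Big].$$

*In particular, every optimal policy almost surely makes exactly $T$ queries, all orthogonal to $c$.*

As in the original analysis, we count operations on real numbers and charge $O(n^3)$ for an eigendecomposition. Listing the schedule by index takes $O(T)$ further steps, which is within the original bound of $O(n^3+TN)$. Part (c) goes beyond the original statement, which asserts that some optimal design avoids $c$.

### 4.4 Recovering the original formulas

Anonymous (2026) states the result as a matrix problem whose solution is selected by a sweep. For $1\le j\le r$, put $w_j=(T/\sigma^2+\lambda_1+\dots+\lambda_j)/j$, and call $j$ *admissible* if $\lambda_j\le w_j$.

**Corollary 6.** *The matrix $M^\star$ minimizes $\operatorname{tr}\big(P(\Lambda+M/\sigma^2)^{-1}\big)$ over*

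$$\{M\succeq0:\ \kappa\operatorname{tr}M+c^\top Mc\le B,\ \ \operatorname{rank}M\le\operatorname{tr}M\in\mathbb Z\}.$$

*It annihilates $c$, commutes with $\Lambda$ and $P$, and has $d_1\ge\dots\ge d_N$. Moreover, $M_j=\sigma^2\sum_{i\le j}(w_j-\lambda_i)q_iq_i^\top$ is a minimizer whenever $j$ minimizes, among admissible indices,*

$$\frac{pj}{w_j}+\sum_{j<i<n}\frac p{\lambda_i}. \tag{6}$$

This contains Propositions 4 and 5 and Corollary 6 of that paper, since its scalar problem is the restriction of this one to matrices diagonal in the basis $(q_i)$. Its Propositions 1 and 2 and Lemma 3 are our Propositions 1 and 2 and Lemma 4.

## 5 AN EXAMPLE

Take $n=4$, $(\lambda_1,\lambda_2,\lambda_3)=(1,2,3)$, $T=2$ and $\sigma^2=2/5$. Then $w=4$, $d=(6/5,4/5)$ and $\Gamma=1$. The queries $\sqrt{3/5}\,q_1\pm\sqrt{2/5}\,q_2$ are optimal.

The third direction lies below the water level and still receives nothing, so the rank constraint binds. Without that constraint one could raise all three precisions to $11/3$ and remove variance $67/66$.

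In the proof of Proposition 3, the diagonal matrix is $\operatorname{diag}(9/16,\,1/8,\,1/48,\,0)$ and the linear term contributes at most $5/16$. The full trace would give the loose bound $1+1/48$. The trace over a subspace of dimension at most two gives $9/16+1/8+5/16=1$.

## 6 DISCUSSION

**Why one inequality suffices.** The proof never modifies the competing design, so it never has to preserve feasibility or align the design with the prior. The expensive direction is handled by one zero entry in a diagonal matrix. The cases $T<n-1$ and $T\ge n-1$ follow from the same lines.

**The role of the price.** The proof of Theorem 5 uses only that $k\ge\kappa$, with equality on $c^\perp$. The theorem therefore holds for any nonnegative surcharge that vanishes there.

**Limitations.** We keep both restrictions of the original result. The explicit design requires $c$ to be an eigenvector of the prior precision. Optimality refers to the reward $\nu^\top P\nu$, which can differ from $S(\nu)$ on runs where (1) fails. Our square is also specific to the trace of the inverse, so it does not replace majorization for general spectral criteria.

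## AI USE STATEMENT

The arguments and text of this paper were produced by an AI system. The proofs have not been formally verified, and no claim depends on numerical experiments.

## A PROOFS

### A.1 Proof of Proposition 1

By homogeneity take $\|\nu\|=1$. Choose $a,b\in[0,\pi/2]$ with $\sin a=\beta/\|c\|$ and $\sin b=|\hat c^\top\nu|$. Condition (1) says that $a\le b\le\pi/2-a$. After minimizing over $s$, the score of $m$ is $(|m^\top\nu|-\sin a\sin b)^2$.

An affordable $m$ lies within angle $a$ of the equator $c^\perp$, while $\pm\nu$ lie at angle $b$ from it. Hence $|m^\top\nu|\le\cos(b-a)$, and

$$-\sin a\sin b\ \le\ |m^\top\nu|-\sin a\sin b\ \le\ \cos a\cos b .$$

The affordable unit vector $m^\star$ gives equality on the right. Since $\cos(a+b)\ge0$, we have $\sin a\sin b\le\cos a\cos b$. Thus $S(\nu)=\cos^2a\cos^2b=p\|\Pi\nu\|^2$. ∎

### A.2 Proof of Proposition 2

Given the seed, the queries and the decision to stop are functions of earlier responses. The likelihood of the complete record, as a function of $z$, is therefore proportional to $\prod_{t\le\tau}\exp\big(-(y^{(t)}-m^{(t)\top}z)^2/2\sigma^2\big)$, where the $y^{(t)}$ are the responses. By Bayes' rule the final posterior is Gaussian with precision $H$. Computing $\mathbb E[z^\top Pz]$ directly and by conditioning on the record gives

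$$\mu^\top P\mu+\operatorname{tr}(P\Lambda^{-1})=\mathbb E\big[\nu^\top P\nu+\operatorname{tr}(PH^{-1})\big], \tag{7}$$

which is (3).

The minimum $J$ exists because the affordable sequences form a finite union of compact sets. Every run has $\operatorname{tr}(PH^{-1})\ge J$, with equality for a fixed minimizing sequence. This proves the formula for $V$ and the optimality of that sequence.

The Bellman equation is not needed elsewhere, but it follows at once. A sequence is either empty or has a first query, so

$$J(\Lambda,B)=\min\Big\{\operatorname{tr}(P\Lambda^{-1}),\ \min_{k(m)\le B}J\big(H_m,B-k(m)\big)\Big\},$$

where $(\nu_m,H_m)$ denotes the posterior after the single query $m$. Subtract this from the left side of (7), and apply (7) to one-query policies. The result is

$$V(\mu,\Lambda,B)=\max\Big\{\mu^\top P\mu,\ \max_{k(m)\le B}\mathbb E\,V\big(\nu_m,H_m,B-k(m)\big)\Big\}.$$

This recursion determines its solution by induction on $\lfloor B/\kappa\rfloor$. ∎

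### A.3 Proof of Proposition 3

Work in the basis $q_1,\dots,q_n$, where $\Lambda$ is diagonal and $\Pi=\operatorname{diag}(1,\dots,1,0)$. Set

$$D=\Pi(\Lambda^{-1}-H^{-1})\Pi,\qquad Y=\operatorname{diag}\Big(\frac1{\max(\lambda_1,w)},\dots,\frac1{\max(\lambda_{n-1},w)},\,0\Big).$$

We must bound $\operatorname{tr}D$.

*Complete the square.* We have

$$0\preceq(\Pi-HY)^\top H^{-1}(\Pi-HY)=\Pi H^{-1}\Pi-2Y+Y\Lambda Y+YMY/\sigma^2 .$$

Therefore

$$D\preceq G+YMY/\sigma^2,\qquad G:=\Pi\Lambda^{-1}\Pi-2Y+Y\Lambda Y . \tag{8}$$

The matrix $G$ is diagonal, with entries $g_i=(1-\lambda_i/w)_+^2/\lambda_i$ for $i<n$ and $g_n=0$. In particular $g_1\ge\dots\ge g_n=0$.

*Take the trace over the range of $D$.* Since $D=\Pi\Lambda^{-1}MH^{-1}\Pi/\sigma^2$, its rank is at most $\min(n-1,T)=r$. The orthogonal projector $E$ onto its range thus has $0\le E_{ii}\le1$ and $\sum_iE_{ii}\le r$, so

$$\operatorname{tr}(EG)\le rg_r+\sum_{i=1}^n E_{ii}(g_i-g_r)\le\sum_{i\le r}g_i .$$

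Also $\|EYm\|\le\|Ym\|\le\|\Pi m\|/w$ for every $m$. Taking the trace of (8) against $E\succeq0$ gives

$$\operatorname{tr}D=\operatorname{tr}(ED)\le\sum_{i\le r}g_i+\frac1{\sigma^2w^2}\sum_{t=1}^\tau\|\Pi m^{(t)}\|^2 .$$

Finally, $g_i=\big(\frac1{\lambda_i}-\frac1w\big)-\frac{w-\lambda_i}{w^2}$ for $i\le N$, and $g_i=0$ for $N<i\le r$. By (4), $\sum_{i\le r}g_i=\Gamma-T/(\sigma^2w^2)$. This proves the first inequality. The second holds because $\sum_t\|\Pi m^{(t)}\|^2\le\tau\le T$. ∎

### A.4 Proof of Lemma 4

Necessity is immediate. For sufficiency, use the eigendecomposition to write $M=\sum_{i=1}^Lv_iv_i^\top$ with pairwise orthogonal vectors $v_i$, some possibly zero. Their squared norms sum to $L$. We induct on $L$, the case $L=0$ being trivial.

If some $v_i$ is a unit vector, output it and remove it. Otherwise the list contains $u,v$ with $\|u\|>1>\|v\|$. Choose $\alpha\in(0,1)$ with $\alpha\|u\|^2+(1-\alpha)\|v\|^2=1$, and put

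$$m=\sqrt\alpha\,u+\sqrt{1-\alpha}\,v,\qquad v'=\sqrt{1-\alpha}\,u-\sqrt\alpha\,v .$$

Then $\|m\|=1$ and $mm^\top+v'v'^\top=uu^\top+vv^\top$. Output $m$ and replace the pair $u,v$ by $v'$.

In both cases, $L-1$ pairwise orthogonal vectors remain and their squared norms sum to $L-1$, which completes the induction. If short, unit and long vectors are kept in separate lists, each step takes $O(n)$ operations. ∎

### A.5 Proof of Theorem 5 and Corollary 6

*Parts (a) and (c).* By (3) and Proposition 3, every policy earns at most $\mu^\top P\mu+p\Gamma$ minus the quantity in (c). Here we use $\|\Pi m\|^2=1-(\hat c^\top m)^2$.

Lemma 4 gives $T$ unit queries with information matrix $M^\star$. Replace any query equal to $e_1$ by $-e_1$. Since $\sum_t(c^\top m^{(t)})^2=c^\top M^\star c=0$, each query is orthogonal to $c$, and the total cost is $\kappa T\le B$. By (3) and (5), this schedule earns $\mu^\top P\mu+p\Gamma$.

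*Part (b).* Diagonalize $\Lambda$ on $c^\perp$ and sort the eigenvalues. By (4), $\sum_{i\le j}(w-\lambda_i)\le T/\sigma^2$ for all $j\le r$, with equality at $j=N$. Hence $w=w_N=\min_jw_j$, which takes $O(n)$ further operations.

Since $\sum_{i\le N}\lfloor d_i\rfloor\ge T-N\ge0$, one greedy pass finds integers $0\le\ell_i\le d_i$ with sum $T-N$. Query $q_i$ exactly $\ell_i$ times. The remainder $\sum_{i\le N}(d_i-\ell_i)q_iq_i^\top$ is positive semi-definite, with trace $N$ and rank at most $N$. Lemma 4 turns it into $N$ more queries in $O(nN)$ operations. Replacing $e_1$ by $-e_1$ and applying $\phi^{-1}$ to the distinct queries also takes $O(nN)$ operations. ∎

*Corollary 6.* A sequence with information matrix $M$ costs $\kappa\operatorname{tr}M+c^\top Mc$. By Lemma 4, the stated set therefore consists exactly of the information matrices of affordable sequences. Proposition 3 shows that $M^\star$ is a minimizer, and its other properties can be read from (5).

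For admissible $j$, the matrix $M_j$ is positive semi-definite, has trace $T$ and rank at most $T$, and annihilates $c$. It is thus feasible, and its objective value is (6). The index $N$ is admissible and $M_N=M^\star$. So the least value of (6) over admissible indices is the global minimum. ∎
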